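# Network Information Criterion—A Short Proof from the Stationarity of Learning

Claude

*Autonomous unpublished manuscript*

*Abstract*—**The Network Information Criterion of Murata, Yoshizawa and Amari rests on the theorem that, after stochastic gradient learning from $t$ examples, the average generalization error exceeds the average training error by $\mathrm{tr}(GQ^{-1})/t+O(t^{-3/2})$. We prove this by inserting one polynomial into the equation which says that learning is stationary. The proof needs neither the minimizer of the training error, nor asymptotic normality, nor the covariance of any estimator. It covers unfaithful models and nonconvex losses with regularization, and it bounds the remainder. The original statement leaves open how small the learning coefficient $\varepsilon$ must be. We obtain the formula for $\varepsilon=O(t^{-1/2})$ and show that it is false in general outside this range.**

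## I. Introduction

A neural network fitted to observations of an unknown system usually performs better on those observations than on new ones. The difference tends to grow with the size of the network, so the training error alone cannot tell us how many hidden units to use. Akaike [1] evaluated the difference for maximum likelihood estimation, and Takeuchi [2] treated models which do not contain the true system. Murata, Yoshizawa and Amari [3, Theorem 1] extended the formula to general losses and to parameters learned by stochastic gradient descent. Their result underlies the Network Information Criterion (NIC).

The usual derivation passes through the minimizer of the training error. It finds the asymptotic distribution of this minimizer and expands the two errors about their respective minima (e.g., [4]–[6]). To include learning, [3] also needs the covariance of the learned parameter about the minimizer, which is taken from Amari [7]. The present paper omits this intermediate point altogether. We work with the difference of the two errors, and use only the fact that one more learning step leaves the distribution of the parameter unchanged.

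In Section II, we fix the setting and write down regularity conditions, which are tacit in [3].

Section III gives two elementary consequences of stationarity.

In Section IV, we state the theorem and show that its range of learning coefficients cannot be enlarged. Section V compares the argument with earlier ones. The proofs are collected in the Appendix.

## II. Discrepancy Function and Stationary Learning

Let $z_1,\dots,z_t$ be independent input–output examples with distribution $q$. Let $d(z,\theta)$ be the loss, including any regularization term, of the machine $p(\theta)$, $\theta\in\mathbf R^m$. The model need not contain $q$.

*Definition 1:* The generalization error, the training error and their difference are

$$D(\theta)=E_q[d(z,\theta)],\qquad D^*(\theta)=\frac1t\sum_{i=1}^t d(z_i,\theta),\qquad \Delta=D^*-D.$$

In [3] the first two are written $D(q,p(\theta))$ and $D(q^*,p(\theta))$. We place the optimal parameter at the origin, so that $\nabla D(0)=0$, and put

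$$G=V_q[\nabla d(z,0)],\qquad Q=\nabla\nabla D(0).$$

Let $B=\{|\theta|\le\rho\}$ be a ball, and let $\|F\|_k=\max_{j\le k}\max_B|\nabla^jF|$. We assume the following.

- **(A1)** The loss is $C^5$ in $\theta$ on $B$, and $M(z)=\|d(z,\cdot)\|_5$ has finite moments of all orders.
- **(A2)** $Q$ is positive definite, and $\theta\cdot\nabla D(\theta)\ge\lambda|\theta|^2$ on $B$ for some $\lambda>0$.

The second half of (A2) follows from the first when $\rho$ is small. Condition (A1) holds, for instance, for sigmoidal perceptrons with squared error and weight decay, when the data have all moments.

A learning step draws $I$ uniformly from $\{1,\dots,t\}$, independently of the current parameter $\theta$, and moves to

$$\theta^+=\theta-\varepsilon v,\qquad v=\nabla d(z_I,\theta),\qquad 0<\varepsilon\le1. \tag{1}$$

*Definition 2:* Fix the training set. A random parameter $\tilde\theta\in B$ is *stationary in $B$* if there is a random parameter $\theta'$, with the same distribution as $\tilde\theta$, such that $\theta'=\tilde\theta^+$ whenever $\tilde\theta^+\in B$.

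In [3], $\tilde\theta$ has the limiting distribution of rule (1) and is treated as lying near the optimum. A limiting distribution is invariant, so this is the case $\theta'=\tilde\theta^+$.

Definition 2 does not require learning to remain in $B$. If $\pi$ is *any* invariant distribution of (1) with $\pi(B)>0$, then $\pi(\cdot\,|B)$ is stationary in $B$. Indeed, for $\tilde\theta\sim\pi(\cdot\,|B)$, invariance gives $\Pr(\tilde\theta^+\in A)\le\pi(A|B)$ for $A\subset B$. On the event $\tilde\theta^+\notin B$ we draw $\theta'$ from the missing mass, normalized. Stationary states of learning with projection onto $B$, or with restarts in $B$, are also covered.

We suppose that the distribution of $\tilde\theta$ depends measurably on the training set. The symbol $E$ denotes expectation with the training set fixed, and $\langle\cdot\rangle$ averages over the training set as well.

All the sampling fluctuations that we need are controlled by one number,

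$$K=1+\sqrt t\,\|\Delta\|_4+\sqrt t\,|S(0)-G|+\frac1t\sum_i M(z_i)^6,$$

where $S(\theta)=t^{-1}\sum_i\nabla d(z_i,\theta)\nabla d(z_i,\theta)^T$. *Every moment of $K$ is bounded uniformly in $t$.* To see this, recall the Marcinkiewicz–Zygmund inequality [8] and Morrey's inequality [9]. For an integer $k>m$, centered i.i.d. variables $X_i$, and $F\in C^1(B)$, they give

$$\Big\langle\Big|t^{-1/2}\sum_iX_i\Big|^k\Big\rangle\le c_k\langle|X_1|^k\rangle,\qquad \max_B|F|^k\le c_{k,B}\int_B\big(|F|^k+|\nabla F|^k\big).$$

Apply the second inequality to each derivative of $\sqrt t\,\Delta$ of order at most four, and the first under the integral sign. The first also handles $S(0)-G$, and Jensen's inequality handles the last term of $K$.

From now on, $X=O(\delta)$ means $|X|\le cK^c\delta$, where $c$ depends only on $q$, $d$, $B$ and $\lambda$. Such bounds can be added and multiplied, and they imply $\langle X\rangle=O(\delta)$ in the ordinary sense. We abbreviate

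$$\tau=t^{-1/2},\qquad \eta=\tau+\varepsilon .$$

Thus $\|\Delta\|_4=O(\tau)$, $S(0)=G+O(\tau)$ and $\|S\|_2=O(1)$.

## III. Consequences of Stationarity

In this section the training set is fixed and $\tilde\theta$ is stationary in $B$. Put

$$a=\lambda^{-1}\max_B|\nabla\Delta|=O(\tau),\qquad u(\theta)=\max(|\theta|-a,\,0).$$

*Lemma 1:* Both $E[u(\tilde\theta)^6]$ and $E[u(\tilde\theta^+)^6]$ are $O(\varepsilon^3)$. In particular, $E|\tilde\theta|^4=O(\eta^2)$.

See Appendix A for the proof. Beyond distance $a$ from the origin the mean step points inward, so the parameter exceeds that distance only by about $\sqrt\varepsilon$.

*Lemma 2:* For every polynomial $f$ of degree at most three,

$$E[(\nabla f\cdot\nabla D^*)(\tilde\theta)]=\frac\varepsilon2E[\mathrm{tr}(S\,\nabla\nabla f)(\tilde\theta)]+O(\eta^2\|f\|_3). \tag{2}$$

For every $F\in C^2(B)$,

$$E[F(\tilde\theta)]=F(0)+O(\eta\|F\|_2). \tag{3}$$

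See Appendix B for the proof. Equation (2) says that one step does not change the mean of $f$. Equation (3) follows from the case of linear $f$.

## IV. Training Error and Generalization Error

The mechanism can already be seen to first order. Put $g=\nabla\Delta(0)=t^{-1}\sum_i\nabla d(z_i,0)$. By independence,

$$\langle g^TQ^{-1}g\rangle=\frac1t\,\mathrm{tr}(GQ^{-1}). \tag{4}$$

In a stationary state the mean gradient vanishes, so $g+QE[\tilde\theta]\simeq0$. Hence $E[\Delta(\tilde\theta)]\simeq\Delta(0)-g^TQ^{-1}g$, and $\Delta(0)$ averages to zero. The precise result is as follows.

*Theorem 1:* Assume (A1) and (A2), and let $\tilde\theta$ be stationary in $B$. Uniformly in $t\ge1$ and $0<\varepsilon\le1$,

$$\langle D(\tilde\theta)\rangle=\langle D^*(\tilde\theta)\rangle+\frac1t\,\mathrm{tr}(GQ^{-1})+O\big(t^{-3/2}+\varepsilon^2t^{-1/2}\big). \tag{5}$$

In particular, the remainder is $O(t^{-3/2})$ whenever $\varepsilon=O(t^{-1/2})$.

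See Appendix C for the proof. The last assertion is the formula of [3, Theorem 1]. The NIC is obtained from its right side by dropping the average and the remainder, and replacing $G$ and $Q$ by their empirical versions.

In [3], $\varepsilon$ is called a small constant and does not appear in the remainder. Read literally, with $\varepsilon$ fixed as $t\to\infty$, that statement is false. Our condition on $\varepsilon$ is exactly the one it needs.

*Proposition 1:* There is a one-parameter regression problem with weight decay, satisfying (A1) and (A2), in which rule (1) has a limiting distribution on $B$ and

$$\langle D(\tilde\theta)\rangle-\langle D^*(\tilde\theta)\rangle\le\frac1t\,\mathrm{tr}(GQ^{-1})-\frac{3\varepsilon}{256\,t}+O(t^{-3/2})$$

uniformly in $0<\varepsilon\le1/2$. For this problem, a remainder $O(t^{-3/2})$ forces $\varepsilon=O(t^{-1/2})$.

The example is given in Appendix D. It plays no part in the proof of the theorem.

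## V. Discussion

The derivation in [3] has three components: the stationary covariance of $\tilde\theta$ about the empirical minimizer $\theta^*$, cited from [7]; the covariance $Q^{-1}GQ^{-1}/t$ of $\theta^*$, obtained from the central limit theorem; and a telescoping expansion among three parameter values, in which the first covariance cancels. The higher terms are discarded without an estimate. None of these components is needed here. The only variance we compute is that of a sample mean, in (4), and most of the remaining work serves to bound the remainder.

The statistical derivations [2], [4], and the recent ones [5], [6], concern $\theta^*$ and do not treat the learning noise. For comparison, here is the whole argument in that case. If $\theta^*$ minimizes $D^*$ on $B$, then $\theta^*\cdot\nabla D^*(\theta^*)\le0$, so $|\theta^*|\le a=O(\tau)$ by (A2). The gradient $\nabla D^*(\theta^*)$ vanishes unless $|\theta^*|=\rho$, so it is always $O(|\theta^*|^2)$. Therefore

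$$g+Q\theta^*=O(\tau^2),\qquad \Delta(\theta^*)=\Delta(0)-g^TQ^{-1}g+O(\tau^3),$$

and (4) finishes the proof. We claim no novelty for this first-order calculation. It is in essence Konishi and Kitagawa's expression of the bias through the influence function and the score [10].

The tools for handling the learning noise also have precedents. Lemma 1 is a drift estimate of the usual Foster–Lyapunov kind. Stationarity identities such as (2), including the vanishing of the mean gradient, are developed by Yaida [11]. Our polynomial is a truncated solution of the Poisson equation of the gradient flow. Such test functions were used by Talay and Tubaro [12] for discretized diffusions, and by Dieuleveut, Durmus and Bach [13], who expand stationary averages in $\varepsilon$ for a fixed strongly convex objective. The step taken here is to solve the equation for the flow of the *true* error $D$, with the *random* function $\Delta$ as its right side. The solution is then linear in $\Delta$, so the term of order $\varepsilon$ averages to zero and never has to be computed. A different approach to repeated resampling, through algorithmic stability, gives upper bounds involving similar traces [14].

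Like the theorem of [3], our result describes learning near one optimum, since $G$ and $Q$ carry no information about other minima. Suppose that $\tilde\theta$ follows an invariant distribution of (1) on all of $\mathbf R^m$, and lies outside $B$ with overall probability $\delta$. Apply (8) of Appendix C to the distribution conditioned on $B$. Its explicit terms are $O(\tau)$, so the Cauchy–Schwarz inequality on the event $\tilde\theta\notin B$ gives (5) with an additional error of at most $\sqrt\delta\,\{\langle\Delta(\tilde\theta)^2\rangle^{1/2}+O(\tau)\}$.

## VI. Conclusion

The relation behind the NIC follows from the stationarity of learning and the variance of one sample mean. The proof applies to smooth regularized losses and unfaithful models, and it gives the remainder $O(t^{-3/2})$ on the whole range of learning coefficients for which that remainder is valid in general.

## APPENDIX

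Inside expectations we write $\theta$ for $\tilde\theta$, and functions without an argument are evaluated there. Note that $|v|\le M(z_I)$. Given the training set, this bound is independent of $\theta$, and its first six moments are at most $K$.

### A. Proof of Lemma 1

At points of $B$ where $u>0$, (A2) gives

$$\nabla u\cdot\nabla D^*=\frac{\theta}{|\theta|}\cdot(\nabla D+\nabla\Delta)\ge\lambda|\theta|-\lambda a=\lambda u .$$

On $\mathbf R^m$, the function $u$ is 1-Lipschitz, and $u^6$ is $C^2$ with Hessian of operator norm at most $30u^4$. Hence

$$u(\theta^+)^6\le u^6-6\varepsilon u^5\,\nabla u\cdot v+15\varepsilon^2|v|^2(u+\varepsilon|v|)^4 .$$

Put $X=E[u^6]$. Since $|\theta'|\le|\theta^+|$, stationarity gives $X\le E[u(\theta^+)^6]$. The mean of $v$ given $\theta$ is $\nabla D^*$, and $E[u^4]\le X^{2/3}$. Taking expectations therefore yields

$$6\lambda X\le O(\varepsilon X^{2/3}+\varepsilon^5),$$

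so $X=O(\varepsilon^3)$. The other claims follow from $u(\theta^+)\le u+\varepsilon|v|$ and $|\theta|\le a+u$. □

### B. Proof of Lemma 2

Normalize $\|f\|_3=1$. If $a>\rho/2$, then $1<(2a/\rho)^2=O(\eta^2)$, and (2) holds because both of its expectations are $O(1)$.

Let $a\le\rho/2$. If $\theta'\ne\theta^+$, then $u(\theta^+)\ge|\theta^+|/2>\rho/2$. As $f$ is at most cubic, we always have $|f(\theta^+)-f(\theta')|\le c\,u(\theta^+)^6$. Stationarity and Lemma 1 give $E[f(\theta^+)-f(\theta)]=O(\varepsilon^3)$. On the other hand, Taylor's formula gives

$$E[f(\theta^+)-f(\theta)]=-\varepsilon E[\nabla f\cdot\nabla D^*]+\frac{\varepsilon^2}{2}E[\mathrm{tr}(S\,\nabla\nabla f)]+O(\varepsilon^3).$$

Dividing by $\varepsilon$ proves (2).

For linear $f$, (2) says that $E[\nabla D^*]=O(\eta^2)$. Since $\nabla D^*=Q\theta+O(|\theta|^2+\tau)$, and $E|\theta|^2=O(\eta)$ by Lemma 1, we get $E[\theta]=O(\eta)$. Now take the expectation of $F(\theta)=F(0)+\nabla F(0)\cdot\theta+O(\|F\|_2|\theta|^2)$ to obtain (3). □

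### C. Proof of Theorem 1

We choose a polynomial $f$ of degree at most three, without constant term, such that

$$\Delta(\theta)-\Delta(0)=\nabla f(\theta)\cdot\nabla D(\theta)+O(\tau|\theta|^4)\quad\text{on }B. \tag{6}$$

To do so, consider the linear map on such polynomials which sends $f$ to the third-order Taylor polynomial of $\nabla f\cdot\nabla D$ at the origin. In orthonormal coordinates with $Q=\mathrm{diag}(\lambda_1,\dots,\lambda_m)$, it sends the monomial $\theta^\alpha$ to $(\sum_j\alpha_j\lambda_j)\theta^\alpha$ plus terms of higher degree. It is thus triangular with positive diagonal, and hence invertible. Let $f$ be the preimage of the third-order Taylor polynomial of $\Delta-\Delta(0)$.

The map does not depend on the training set. So the coefficients of $f$, like the derivatives of $\Delta$ at the origin, are $O(\tau)$ and *have average zero*. Taylor's theorem gives (6), and comparison of the linear terms gives $\nabla f(0)=Q^{-1}g$.

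Substitute $\nabla D=\nabla D^*-\nabla\Delta$ in (6) and take expectations. By Lemma 1 and (2),

$$E[\Delta]=\Delta(0)+E[F]+O(\tau\eta^2),\qquad F=-\nabla f\cdot\nabla\Delta+\frac\varepsilon2\mathrm{tr}(S\,\nabla\nabla f). \tag{7}$$

Since $\|F\|_2=O(\tau\eta)$, (3) allows us to replace $E[F]$ by $F(0)$. With $S(0)=G+O(\tau)$, this gives

$$E[\Delta]=\Delta(0)-g^TQ^{-1}g+\frac\varepsilon2\mathrm{tr}\big(G\,\nabla\nabla f(0)\big)+O(\tau\eta^2). \tag{8}$$

Average over the training set. The first and third terms vanish, and the second is given by (4). Since $\tau\eta^2\le2(t^{-3/2}+\varepsilon^2t^{-1/2})$, we obtain (5). □

### D. Proof of Proposition 1

Let $x\in\{0,1\}$ and $y\in\{-1,1\}$ be independent and uniform, and let

$$d(x,y,\theta)=\tfrac12(y-x\theta)^2+\tfrac12\theta^2,\qquad B=[-1,1].$$

Then $D=\frac12+\frac34\theta^2$, $Q=\frac32$ and $G=\frac12$. The step is $\theta^+=\{1-\varepsilon(1+x)\}\theta+\varepsilon xy$. For $\varepsilon\le1/2$ it maps $B$ into itself with Lipschitz constant at most $1-\varepsilon$, so learning has a limiting distribution on $B$.

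Let $\bar x$ and $w$ be the sample means of $x$ and $xy$. Both $\bar x-\frac12$ and $w$ are $O(\tau)$, and

$$-\Delta(\theta)=w\theta-\tfrac12(\bar x-\tfrac12)\theta^2 .$$

Invariance of the first two moments gives

$$E[\theta]=\frac{w}{1+\bar x},\qquad E[\theta^2]=\frac{\varepsilon\bar x+(2-4\varepsilon)wE[\theta]}{N(\bar x)},$$

where $N(s)=2-\varepsilon+(2-3\varepsilon)s$ lies in $[\frac32,4]$ for $0\le s\le1$. Put $\psi(s)=s/N(s)$. Since $\langle w^2\rangle=1/(2t)$,

$$-\langle\Delta(\tilde\theta)\rangle=\frac1{3t}-\frac\varepsilon2\big\langle(\bar x-\tfrac12)\psi(\bar x)\big\rangle+O(t^{-3/2}).$$

Finally, $\psi'=(2-\varepsilon)/N^2\ge3/32$, and $\bar x$ has mean $\frac12$ and variance $1/(4t)$. Therefore

$$\big\langle(\bar x-\tfrac12)\psi(\bar x)\big\rangle=\big\langle(\bar x-\tfrac12)\{\psi(\bar x)-\psi(\tfrac12)\}\big\rangle\ge\frac{3}{128\,t}.$$

As $GQ^{-1}=1/3$, the proposition follows. □
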